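\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DC}{\mathcal{D}}
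\newcommand{\NC}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The chain control set of a linear control system with compact central subgroup: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear control system on a connected Lie group, whose control range is a compact convex neighborhood of the origin. A theorem of Da Silva states that, if the central subgroup of the drift is compact, then there is exactly one chain control set, and this set is compact and contains the central subgroup. We give a short, coordinate-free proof, by induction on the dimension of the group. We also prove the converse: if the chain control set containing the identity is compact, then so is the central subgroup.
\end{abstract}

\section{Introduction}

A control system on a Lie group is linear when its drift generates automorphisms and its control vector fields are right-invariant. This version of the equation $\dot x=Ax+Bu$ is due to Markus \cite{Markus} for matrix groups and to Ayala and Tirao \cite{AyTi} in general. By the work of Jouan \cite{Jouan}, such systems and their quotients model a large class of control-affine systems.

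A chain control set is a maximal region in which the system can stay forever, and whose points can be joined by long trajectories with arbitrarily small jumps \cite{CK}. For a linear system on a connected Lie group $G$, with control range a compact convex neighborhood of the origin, Da Silva \cite[Theorems 3.1 and 3.7]{DS23} proved the following: {\it if the central subgroup $G^0$ of the drift is compact, then the chain control set is unique, is compact, and contains $G^0$.} The result has since been used to bound control sets \cite{DS26}, and the Euclidean case is studied in detail in \cite{CSV}. For general groups we know of no proof other than the original one. That proof conjugates the system to one on a semi-direct product and writes the nilpotent factor in coordinates adapted to its central series. It then combines an integral formula for the solutions, taken from \cite{AyDS}, with a block analysis of the Baker-Campbell-Hausdorff series.

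The proof given here needs none of these steps. The idea is to forget the differential equation. If $\varphi$ is the flow of the drift, a closed chain is a periodic sequence with
$$x_{i+1}\in Q\,\varphi_{t_i}(x_i)\,Q$$
for a compact set $Q$. This condition passes to quotient groups. For compact $G^0$, we divide by the connected center of the nilradical and use induction. What is left is a linear recursion, which is bounded by looking at its largest term (Proposition \ref{cycles}). Only textbook facts on Lie groups, control-affine systems and recurrence are assumed.

Several ingredients come from earlier work. Lemma \ref{center}(a) and Corollary \ref{decomp} are known from \cite[Lemma 2.1]{AyDS} and \cite[Proposition 3.3]{ADZ}, and are reproved in a few lines. The use of hyperbolicity on one nilpotent layer at a time, and the observation that the flow fixes the kernel of the exponential, appear in \cite{AyDS, DS23}. Induction through a center is a standard device, applied to linear systems in \cite{DS16}. The connecting chains in the proof of uniqueness are a condensed form of those in \cite{DS23}.

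The abstract of \cite{DS23} also announces that the compactness of $G^0$ is necessary, although its theorems cover only sufficiency. We therefore add a direct proof of necessity, on which the rest of the paper does not depend. Its relation to \cite{DSPM} is explained in Remark \ref{example}.

Section 2 collects what we need about the drift and about chains. In Section 3 we prove uniqueness, then the bound on periodic sequences, and finally compactness and its converse.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with identity $e$ and Lie algebra $\fg$. We write $d$ for the distance of a left-invariant Riemannian metric; its closed balls are compact. The {\it connected subgroup} of a subalgebra $\fa$ is the group generated by $\exp\fa$. The radical of $\fg$ is $\fr$, and its nilradical (the largest nilpotent ideal) is $\fn$. We use two classical facts \cite[Chapter 3]{Var}:
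\begin{itemize}
\item[(L1)] every derivation of a semisimple Lie algebra is inner;
\item[(L2)] every derivation of $\fg$ maps $\fr$ into $\fn$.
\end{itemize}

\section{Preliminaries}

\subsection{Subgroups associated with a linear vector field}

Let $\XC$ be a {\it linear} vector field on $G$, meaning that its flow $\{\varphi_t\}_{t\in\R}$ consists of automorphisms. There is a derivation $\DC$ of $\fg$ with $\varphi_t(\exp X)=\exp(\rme^{t\DC}X)$. Grouping the generalized eigenspaces of $\DC$ by the sign of the real part of the eigenvalue gives
$$\fg=\fg^+\oplus\fg^0\oplus\fg^-.$$
For $\sigma\in\{+,0,-\}$, the space $\fg^\sigma$ is a subalgebra and $[\fg^0,\fg^\sigma]\subset\fg^\sigma$. Its connected subgroup $G^\sigma$ is $\varphi$-invariant, and $G^0$ is called the {\it central subgroup}. Since elements of $G^\pm$ are finite products of exponentials,
\begin{equation}\label{contract}
\varphi_{-t}(g^+)\to e\quad\mbox{and}\quad\varphi_t(g^-)\to e\quad\mbox{as }t\to+\infty,\qquad\mbox{for all }g^\pm\in G^\pm.
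\end{equation}
A $\DC$-invariant subspace $\fa$ is the direct sum of the spaces $\fa^\sigma:=\fa\cap\fg^\sigma$, and the corresponding summand $(\fg/\fa)^\sigma$ of the quotient is the image of $\fg^\sigma$.

The connected subgroup $N$ of $\fn$ is closed, because its closure is again connected, nilpotent and normal. Let $Z$ be the identity component of the center of $N$, with Lie algebra $\fz$. It is closed, abelian and preserved by all automorphisms of $G$. Hence $\varphi$ induces a flow of automorphisms of $G/Z$, and $(G/Z)^\sigma$ is the image of $G^\sigma$. In particular, {\it if $G^0$ is compact, then so is $(G/Z)^0$.} Put
$$Z^\sigma:=\exp\fz^\sigma\subset G^\sigma,\qquad V:=\fz^+\oplus\fz^-,\qquad\mbox{so that}\qquad Z=Z^+Z^-Z^0=\exp(V)Z^0.$$

\begin{lemma}\label{center}
Suppose that $G^0$ is compact. Then:
\begin{itemize}
\item[(a)] $G=G^0N$. In particular, $G=G^0$ or $\dim Z>0$.
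\item[(b)] The group $\Ad(G)|_{\fz}$ is compact and preserves each $\fz^\sigma$. In particular, each $Z^\sigma$ is normal in $G$.
\item[(c)] The map $\exp:V\to G$ is proper.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (L1), $\DC$ induces on $\fg/\fr$ a derivation $\ad(\bar W)$. It annihilates $\bar W$, so $\bar W$ is the image of some $W\in\fg^0$. The maps $\rme^{t\ad(W)}\in\Ad(G^0)$ are bounded for $t\in\R$, so the eigenvalues of $\ad(\bar W)$ have zero real part. This means that $\fg^\pm\subset\fr$, and (L2) gives $\fg^\pm=\DC\fg^\pm\subset\fn$. Thus $\fg=\fg^0+\fn$, and the subgroup $G^0N$ is open, hence equal to $G$. The second assertion holds because a nonzero nilpotent Lie algebra has nonzero center.

(b) As $\Ad(N)$ is trivial on $\fz$, item (a) gives $\Ad(G)|_\fz=\Ad(G^0)|_\fz$. Moreover, $\Ad(G^0)$ preserves both $\fz$ and $\fg^\sigma$.

(c) The kernel $\Gamma$ of the homomorphism $\exp:\fz\to Z$ is discrete and invariant under all $\rme^{t\DC}$. By continuity in $t$ it is fixed pointwise, so $\Gamma\subset\fz^0$. Therefore $\exp$ identifies $V\times(\fz^0/\Gamma)$ with the closed subgroup $Z$.
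\end{proof}

\begin{corollary}\label{decomp}
If $G^0$ is compact, then $G=G^0G^+G^-=G^0G^-G^+$.
\end{corollary}

\begin{proof}
We may assume $G\neq G^0$. Induction on the dimension, applied to $G/Z$, gives $G=G^0G^\pm G^\mp Z^+Z^-Z^0$. Each $Z^\sigma$ is normal, so it can be moved next to $G^\sigma$ and absorbed by it.
\end{proof}

\subsection{Linear control systems and their chains}

Fix a compact convex neighborhood $\Omega$ of $0\in\R^m$, and let $\UC$ be the set of measurable functions $u:\R\to\Omega$. Given right-invariant vector fields $Y^1,\ldots,Y^m$, the {\it linear control system} with drift $\XC$ is
\begin{equation}
\dot g(t)=\XC(g(t))+\sum_{j=1}^mu_j(t)Y^j(g(t)),\qquad u\in\UC.\tag{$\Sigma_G$}
\end{equation}
Its solutions $\phi(t,x,u)$ exist for all $t\in\R$. In the weak$^*$ topology, $\UC$ is compact and metrizable and $\phi:\R\times G\times\UC\to G$ is continuous \cite[Chapter 4]{CK}. We also have
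\begin{equation}\label{solution}
\phi(t,xg,u)=\phi(t,x,u)\varphi_t(g),
\end{equation}
since both sides solve $\Sigma_G$ with initial value $xg$.

For $\varepsilon,\tau>0$, an {\it $(\varepsilon,\tau)$-chain} from $x$ to $y$ consists of points $x=x_0,\ldots,x_n=y$ with $n\geq1$, controls $u_i\in\UC$ and times $t_i\geq\tau$ such that
$$d(\phi(t_i,x_i,u_i),x_{i+1})<\varepsilon,\qquad 0\leq i<n.$$

\begin{definition}
A nonempty set $A\subset G$ is {\rm admissible} if
\begin{itemize}
\item[(i)] each $x\in A$ has a control $u\in\UC$ with $\phi(\R,x,u)\subset A$;
\item[(ii)] any $x\in A$ is joined to any $y\in A$ by $(\varepsilon,\tau)$-chains, for all $\varepsilon,\tau>0$.
\end{itemize}
A {\rm chain control set} is a maximal admissible set.
\end{definition}

All left-invariant metrics that induce the topology of $G$ are uniformly equivalent, so they give the same chain control sets. From now on, $E$ denotes {\it the union of all admissible sets containing $e$}; one of them is $\{e\}$. A point $x$ is {\it recurrent} if $\varphi_{t_k}(x)\to x$ for some $t_k\to+\infty$. The following lemma is standard and makes no assumption on $G^0$.

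\begin{lemma}\label{basic}
The set $E$ is a closed chain control set. It contains every connected $\varphi$-invariant set $A\ni e$ in which the recurrent points are dense.
\end{lemma}

\begin{proof}
Concatenating chains at $e$ shows that $E$ is admissible, and it is maximal by construction. To see that it is closed, we check that $\overline E$ is admissible. Let $x_k\to x$ with $\phi(\R,x_k,u_k)\subset E$. Any cluster point $u$ of $(u_k)$ satisfies $\phi(\R,x,u)\subset\overline E$, which is (i). To go from $x$ to $y\in\overline E$, jump from $\phi(\tau,x,u)$ into $E$, follow an $(\varepsilon/2,\tau)$-chain to a point of $E$ within $\varepsilon/2$ of $y$, and replace that last point by $y$.

It remains to show that $A$ is admissible. The control $u=0$ gives (i). For $x,y\in A$, connectedness provides points $\varphi_\tau(x),x_1,\ldots,x_n=y$ in $A$ with consecutive distances less than $\varepsilon$. By density we may take $x_1,\ldots,x_{n-1}$ recurrent. Then $d(\varphi_{t_i}(x_i),x_{i+1})<\varepsilon$ for suitable $t_i\geq\tau$, so $x,x_1,\ldots,x_n$ is an $(\varepsilon,\tau)$-chain.
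\end{proof}

\section{The main results}

\subsection{Uniqueness of the chain control set}

\begin{theorem}\label{unique}
If $G^0$ is compact, then $G^0\subset E$, and $E$ is the only chain control set of $\Sigma_G$.
\end{theorem}

\begin{proof}
The automorphisms $\varphi_t|_{G^0}$ preserve the Haar probability measure of $G^0$, which has full support. By the Poincar\'e recurrence theorem the recurrent points are dense in $G^0$, and Lemma \ref{basic} gives $G^0\subset E$.

Let $F$ be a chain control set and $\alpha(t)=\phi(t,x,u)$, $t\in\R$, a trajectory inside $F$. By Corollary \ref{decomp},
$$x=kg^+g^-=lh^-h^+,\qquad k,l\in G^0,\quad g^\pm,h^\pm\in G^\pm.$$
Let $\beta$ be the trajectory with $\beta(0)=kg^+$ that uses the control $0$ for $t<0$ and $u$ for $t\geq0$. Let $\gamma$ be the trajectory with $\gamma(0)=lh^-$ that uses $u$ for $t<0$ and $0$ for $t\geq0$. By (\ref{solution}) and left-invariance, for $t>0$,
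\begin{align*}
d(\varphi_{-t}(k),\beta(-t))&=d(\varphi_{-t}(g^+),e), & d(\beta(t),\alpha(t))&=d(\varphi_t(g^-),e),\\
d(\alpha(-t),\gamma(-t))&=d(\varphi_{-t}(h^+),e), & d(\gamma(t),\varphi_t(l))&=d(\varphi_t(h^-),e).
\end{align*}
All four distances tend to zero by (\ref{contract}). So, given $\varepsilon,\tau>0$, for large $t$ the triples
$$\varphi_{-t-\tau}(k),\ \beta(-t),\ \alpha(t)\qquad\mbox{and}\qquad\alpha(-t-\tau),\ \gamma(-t),\ \varphi_t(l)$$
are $(\varepsilon,\tau)$-chains with times $\tau$ and $2t$. The first goes from $E$ to $F$ and the second from $F$ to $E$. Hence $E\cup F$ is admissible, and maximality gives $F=E$.
\end{proof}

\subsection{Cycles with errors in a compact set}

Let $Q\subset G$ and $\tau>0$. A {\it $(Q,\tau)$-cycle} is a family $(x_i)_{i\in\Z/n\Z}$ in $G$, of any length $n\geq1$, such that
\begin{equation}\label{cycle}
x_{i+1}=a_i\,\varphi_{t_i}(x_i)\,b_i\qquad\mbox{with}\quad a_i,b_i\in Q,\quad t_i\in[\tau,2\tau].
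\end{equation}

\begin{proposition}\label{cycles}
If $G^0$ is compact, there is $\tau_0>0$ with the following property. For every $\tau\geq\tau_0$ and every compact $Q\subset G$, all $(Q,\tau)$-cycles lie in a single compact subset of $G$.
\end{proposition}

\begin{proof}
We use induction on $\dim G$. There is nothing to prove if $G=G^0$. Otherwise $\dim Z>0$, and the proposition holds for $G/Z$. By Lemma \ref{center}(b), the spaces $\fz^+$ and $\fz^-$ carry $\Ad(G)$-invariant norms. Take $\tau_0$ valid for $G/Z$ and so large that, for all $t\geq\tau_0$,
$$|\rme^{t\DC}v|\leq\tfrac12|v|\quad\mbox{on }\fz^-,\qquad|\rme^{t\DC}v|\geq2|v|\quad\mbox{on }\fz^+.$$

Fix $\tau\geq\tau_0$ and $Q$. The projection $\pi:G\to G/Z$ takes $(Q,\tau)$-cycles to $(\pi(Q),\tau)$-cycles, and every compact subset of $G/Z$ lies in the image of a compact subset of $G$. So there is a compact $C'\subset G$ such that all $(Q,\tau)$-cycles lie in
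$$ZC'\subset\exp(V)\,C,\qquad\mbox{where }C:=G^0C'\mbox{ is compact}.$$
Given a cycle, write $x_i=\exp(v_i)c_i$ with $v_i=v_i^++v_i^-\in V$ and $c_i\in C$. Since $V$ is abelian and invariant under $\Ad(G)$ and $\DC$, equation (\ref{cycle}) becomes
$$\exp\bigl(v_{i+1}-\Ad(a_i)\rme^{t_i\DC}v_i\bigr)=a_i\,\varphi_{t_i}(c_i)\,b_i\,c_{i+1}^{-1}.$$
The right-hand side lies in a compact set determined by $Q$, $C$ and $\tau$. By Lemma \ref{center}(c), both components of the vector on the left have norm at most some $M$ that does not depend on the cycle. Therefore
$$|v_{i+1}^-|\leq\tfrac12|v_i^-|+M\qquad\mbox{and}\qquad2|v_i^+|\leq|v_{i+1}^+|+M.$$
Taking maxima over $i\in\Z/n\Z$ gives $\max|v_i^-|\leq2M$ and $\max|v_i^+|\leq M$. Thus all $x_i$ lie in a compact set independent of the cycle.
\end{proof}

\subsection{Compactness of the chain control set}

We can now finish the proof of Da Silva's theorem.

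\begin{theorem}\label{main}
Let $\Sigma_G$ be a linear control system on a connected Lie group $G$, with compact central subgroup $G^0$. Then $\Sigma_G$ has exactly one chain control set. This set is compact and contains $G^0$.
\end{theorem}

\begin{proof}
By Theorem \ref{unique} and Lemma \ref{basic}, it suffices to place $E$ inside a compact set. Take $\tau=\tau_0$ from Proposition \ref{cycles}, and consider the compact set
$$Q:=\phi([\tau,2\tau],e,\UC)\cup\{b\in G:\ d(b,e)\leq1\}.$$
Each $x\in E$ has a $(1,\tau)$-chain from $x$ to itself. After subdividing its trajectories, all its times lie in $[\tau,2\tau]$. By (\ref{solution}) and left-invariance,
$$x_{i+1}=\phi(t_i,e,u_i)\,\varphi_{t_i}(x_i)\,b_i\qquad\mbox{with}\quad d(b_i,e)<1.$$
So every point of $E$ lies on a $(Q,\tau)$-cycle, and Proposition \ref{cycles} applies.
\end{proof}

The hypothesis on $G^0$ is also necessary.

\begin{theorem}\label{converse}
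Let $\Sigma_G$ be a linear control system on a connected Lie group $G$. If the chain control set $E$ containing $e$ is compact, then $G^0$ is compact. Consequently, $\Sigma_G$ has a unique and compact chain control set if and only if $G^0$ is compact.
\end{theorem}

\begin{proof}
Let $\NC$ be the nilpotent part in the Jordan decomposition of $\DC$; it is again a derivation. Consider the $\DC$-invariant subalgebra
$$\fb:=\{X\in\fg:\ \rme^{t\DC}X\mbox{ is bounded for }t\in\R\}=\fg^0\cap\ker\NC.$$

\noindent{\bf Claim:} Let $\fa$ be a $\DC$-invariant subalgebra whose connected subgroup $A$ consists of recurrent points. Then $\overline A$ is compact, $\DC$ restricts to an inner derivation of the Lie algebra $\fk$ of $\overline A$, and $\fk\subset\fb$.

\smallskip
Indeed, $\overline A\subset E$ by Lemma \ref{basic}, so $\overline A$ is compact. Thus $\fk$ is the sum of its center and the semisimple ideal $[\fk,\fk]$, and both are $\DC$-invariant. The center is the Lie algebra of a torus. The maps $\rme^{t\DC}$ preserve the lattice of this torus, hence fix it, so $\DC$ vanishes on the center. By (L1), $\DC|_\fk=\ad(W)|_\fk$ for some $W\in\fk$. Then $\rme^{t\DC}|_\fk=\Ad(\exp tW)|_\fk$ is bounded, which proves the claim.

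\smallskip
The group $\{\rme^{t\DC}|_\fb\}$ is bounded, so it tends to the identity along some sequence $t_k\to+\infty$. Hence every point of the connected subgroup $B$ of $\fb$ is recurrent. By the claim, $\overline B$ has Lie algebra $\fb$, so $B=\overline B$ is compact and $\DC|_\fb$ is inner. It remains to show that $\fb=\fg^0$.

Suppose not. Then the real generalized eigenspace of some eigenvalue $\lambda\in i\R$ of $\DC$ contains a vector $X$ with $Y:=\NC X\neq0$ and $\NC Y=0$. Note that $Y\in\fb$ and $X\notin\fb$. The automorphism $\rme^{t\NC}$ sends $X$ to $X+tY$, so $\ad(X/t+Y)$ is conjugate to $\ad(X)/t$. Letting $t\to\infty$ shows that $\ad(Y)$ is nilpotent. The polynomial $t\mapsto\rme^{t\ad(Y)}\in\Ad(B)$ is bounded, so $\ad(Y)=0$. As $\DC|_\fb$ is inner, we get $\DC Y=0$. This forces $\lambda=0$, and so $\DC X=\NC X=Y$.

Thus $\fa:=\R X+\R Y$ is abelian and $\DC$-invariant, and
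$$\varphi_t(g)=g\exp(trY)\qquad\mbox{for}\quad g=\exp(rX+sY).$$
The one-parameter subgroup $t\mapsto\exp(trY)$ of the compact group $B$ accumulates at $e$ as $t\to+\infty$, so every such $g$ is recurrent. The claim now gives $X\in\fb$, a contradiction.
\end{proof}

\begin{remark}\label{example}
The January 2025 version of \cite{DSPM} states that $\varphi|_{G^0}$ is always chain transitive. This would give $G^0\subset E$, and with it Theorem \ref{converse}. We avoided that route because the inclusion can fail when $G^0$ is not compact.

Let $G$ be the universal cover of $\mathrm{SL}(2,\R)$, acting on the universal cover $\R$ of the projective line $\R/\pi\Z$. Let $(n_t)$ be the unipotent one-parameter subgroup that acts as the flow of $\dot\theta=\sin^2\theta$. Take $\varphi_t(g)=n_tgn_{-t}$ and $Y^j=0$, so that $G^0=G$. The surjection $p:G\to\R$, $p(g)=g^{-1}\cdot0$, satisfies $p(\varphi_t(g)b)=b^{-1}n_t\cdot p(g)$. For $t\geq1$, the element $n_t$ maps $[-\pi/2,\infty)$ into $[-\pi/4,\infty)$. By periodicity, elements close to $e$ move every point of $\R$ by less than $\pi/4$. So, for small $\varepsilon$, no $(\varepsilon,1)$-chain starting at $e$ leaves $\{p\geq-\pi/2\}$, and $E\neq G$.
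\end{remark}

\end{document}
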